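# Limits of Consistent Estimation for the Two Sample Unconditional Quantile Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inoue, Li and Xu (2021) identify the unconditional quantile effect (UQE) nonparametrically from two unlinked samples. They estimate it under parametric models for the outcome and the sampling propensity score. We show that if both models are dropped, the UQE can be point identified and yet have no estimator that is consistent at each fixed distribution. Our setting has a continuous covariate on an interval, no controls, known marginals in the study population, a continuously differentiable outcome probability, and an unknown bounded, complete first stage. For every model of the propensity score with strict overlap, we find the smallest error that can be guaranteed in large samples. It is zero if the model admits shrinking $L^1$ confidence balls. Otherwise it is exactly $V/(2f_Y)$, where $V$ is the singular variation of the policy's weight function and $f_Y$ is the outcome density at the quantile. The second value also applies in arbitrarily small neighborhoods of a continuous design. In an example with infinitely differentiable primitives, even the sign of the UQE cannot be learned.

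## 1 Introduction

An identification theorem is usually read as a promise that enough data will reveal the parameter. The parametric assumptions added for estimation then look like a convenience, which could be removed at the price of slower convergence. This paper shows that under data combination the price can be consistency itself.

Take the problem studied by Inoue, Li and Xu (2021), henceforth ILX. One survey records earnings $Y$, another records actual work experience $X$, and both record an instrument $Z$. The target is the effect of a marginal change in the distribution of $X$ on the $\tau$-quantile $q_\tau$ of $Y$. ILX's Theorem 2 identifies this effect when the instrument is complete. Their Theorem 5 gives an asymptotically normal estimator when two functions are parametric: the outcome probability $\Lambda(x)=P(Y\le q_\tau\mid X=x)$ and the propensity score $r(z)$ for sample membership. We ask how far these two restrictions can be relaxed. We use a version of their model with no controls, with $X\in[0,1]$, and with known marginal distributions in the study population.

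Our first contribution is an exact answer for the propensity score (Theorem 2). Let $\Lambda$ be an unknown $C^1$ function, let the first stage be bounded and complete but otherwise unknown, and let $r$ range over an arbitrary class with strict overlap. If the class admits shrinking $L^1$ confidence balls, every UQE is consistently estimable. If it does not, the best guaranteed limiting error is $V/(2f_Y)$. The constant $V$ is explicit, and it separates ILX's policies. It is zero for a distributional shift toward an absolutely continuous law. It is positive for a quantile shift that moves a point at which the density of $X$ jumps, such as an endpoint of the support.

Our second contribution is an exact answer for the outcome model (Theorem 3). Let the first stage and the propensity score range over any neighborhood of a continuous complete design, and let $\Lambda$ range over any class of nonconstant $C^1$ functions. A feature of $\Lambda$ is then consistently estimable if and only if it is weakly continuous on that class. We also give an example with smooth primitives and a normal instrument in which the UQE takes only two values, of opposite sign, and no procedure can tell them apart (Theorem 5).

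The UQE is due to Firpo, Fortin and Lemieux (2009) and Rothe (2012). In the two sample model it is a functional of the solution to an instrumental variable equation. For such equations with linked data, Newey and Powell (2003) and Chen and Pouzo (2012) prove consistency, Severini and Tripathi (2012) study root-$n$ estimability, and Breunig and Johannes (2016) obtain minimax rates. The negative results of Canay, Santos and Shaikh (2013), Smucler, Robins and Rotnitzky (2025) and Graham and Rotnitzky (2026) concern uniform guarantees or distributions that drift with the sample size. Our bounds hold the distribution fixed. Closest to our conclusion is Deaner (2019), who shows that a slightly invalid instrument can cause a large asymptotic bias. Here the model is correctly specified. To our knowledge, it has not previously been shown that data combination can make an identified policy effect impossible to estimate in this pointwise sense.

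The proofs draw on three older ideas. Robins and Ritov (1997) use jointly oscillating nuisance functions to rule out uniformly consistent estimation of a mean, in a problem where pointwise consistent estimators do exist. Topological criteria for pointwise consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994), and Boeken et al. (2026) apply Baire's theorem to conditional independence testing. Finally, Bakushinskii (1984) shows that a deterministic ill-posed problem cannot be regularized without knowing the noise level. Harrach, Jahn and Potthast (2020) escape this obstacle by estimating the noise level from i.i.d. measurements. We find that the obstacle returns when two i.i.d. samples must be reweighted to match.

Section 2 describes the model, and Section 3 states the two characterizations. Section 4 constructs the estimators that attain the bounds. Section 5 gives the smooth example, and Section 6 closes with open questions. All proofs are in the Appendix.

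## 2 Setup

We observe $n$ independent copies of $(R,RY,(1-R)X,Z)$. Here $R=1$ marks the study population and $R=0$ the auxiliary population. Fix $\tau\in(0,1)$ and $c\in(0,1/2]$.

**Assumption 1 (Data Structure).**

(a) $P(R=1)=1/2$.

(b) In the study population, $Z$ is uniform on $[0,1]$, and $X$ has a known distribution $F$ on $[0,1]$ with density $f>0$. The outcome has a known distribution $F_Y$ whose density is continuous near $q_\tau$ and equals $f_Y>0$ at $q_\tau$.

(c) In the study population, $Y$ is independent of $Z$ given $X$.

(d) In both populations, $X$ given $Z=z$ has distribution $k(x,z)F(dx)$.

(e) In the auxiliary population, $Z$ has density $p$.

Parts (c) and (d) correspond to ILX's exclusion and rank similarity conditions. The propensity score is $r=1/(1+p)$, so a model for $r$ is the same thing as a model for $p$. Except where continuity in $z$ is imposed, uniformity of $Z$ is only a relabeling of any known atomless instrument distribution.

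Define $T_k:L^2(F)\to L^2[0,1]$ by $T_kh(z)=\int h(x)k(x,z)F(dx)$. We use the following classes.

- $\mathcal L$ is the set of nonconstant $C^1$ functions $\Lambda:[0,1]\to(0,1)$ with $\int\Lambda\,dF=\tau$.
- $\overline{\mathcal K}$ is the set of measurable $k:[0,1]^2\to[c,1/c]$ with $\int k(x,z)F(dx)=1$ and $\int k(x,z)\,dz=1$.
- $\mathcal K$ is the set of $k\in\overline{\mathcal K}$ that are *complete*, meaning that $T_k$ is injective.
- $\overline{\mathcal P}$ is the set of densities $p:[0,1]\to[c,1/c]$.

**Assumption 2.** $\Lambda\in\mathcal L$, $k\in\mathcal K$ and $p\in\mathcal P$, where $\mathcal P$ is a given nonempty subset of $\overline{\mathcal P}$.

We call $(k,p)$ the *design*, and we write $\mathcal M(\mathcal P)$ for the set of distributions satisfying Assumptions 1 and 2. Throughout this model $\Lambda$ is point identified, as the unique solution of
$$P(Y\le q_\tau\mid Z=z,R=1)=T_k\Lambda(z).$$
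Each distribution also has ILX's structural form: generate $X$ and $Y$ from their conditional quantile functions, using independent uniform errors.

A sequence of functions converges *weakly*, written $h_m\rightharpoonup h$, if it is uniformly bounded and $\int h_m\varphi\to\int h\varphi$ for every integrable $\varphi$. On uniformly bounded sets this convergence is metrizable, and every sequence has a weakly convergent subsequence. A parameter is *consistently estimable* on a model if one estimator converges to it in probability under each fixed distribution in the model.

## 3 Limits of Consistent Estimation

### 3.1 Parameter of Interest

ILX's identification formulas take the form
$$UQE=-\frac{d(\Lambda)}{f_Y},\qquad d(\Lambda)=\int_0^1\Lambda'(x)w(x)\,dx. \tag{1}$$
For a target distribution $G$ on $[0,1]$, the marginal distributional shift (MDS) has weight $w=F-G$. The marginal quantile shift (MQS) has $w(x)=\{G^{-1}(F(x))-x\}f(x)$. The marginal location shift (MLS) has $w=f$, provided the outcome equation extends smoothly past the endpoint. We allow any $w\in L^1[0,1]$ and extend it by zero to the real line.

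**Definition 1 (Singular Variation).** Suppose the distributional derivative of $w$ is a finite signed measure. Write it as $w'(x)dx+\sigma$, where $\sigma=\sigma^+-\sigma^-$ is singular with respect to Lebesgue measure. Set $V=|\sigma|([0,1])$ and
$$I(\Lambda)=\Big(-\int\Lambda w'\,dx-\sigma^+([0,1]),\ \ -\int\Lambda w'\,dx+\sigma^-([0,1])\Big).$$
If the derivative is not a finite measure, set $V=\infty$ and $I(\Lambda)=\mathbb R$.

When $V<\infty$, integration by parts gives
$$d(\Lambda)=-\int\Lambda w'\,dx-\int\Lambda\,d\sigma. \tag{2}$$
Thus $I(\Lambda)$ is the worst-case interval for $d(\Lambda)$ when the first term of (2) is known and the second is restricted only by $0<\Lambda<1$. Its length is $V$.

**Example 1.** For MDS, $V$ is the mass of the singular part of $G$. For MLS with $f$ absolutely continuous on $[0,1]$, $V=f(0)+f(1)$. For MQS with piecewise absolutely continuous $w$, $V$ is the sum of the absolute jumps of $w$, including those at 0 and 1.

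For instance, let $f=3/2$ on $[0,1/2)$ and $f=1/2$ on $[1/2,1]$, and let $G$ be uniform. Then $V=0$ for MDS, while $V=1/4$ for MQS toward the same $G$.

### 3.2 Restrictions on the Propensity Score

Every $p$ can be estimated consistently in $L^1$. What matters is whether the data can also bound the error of the estimate.

**Definition 2 (Certifiable Model).** $\mathcal P$ is *certifiable* if there are statistics $\hat p_n$ and $\hat\epsilon_n$, computed from $(R_i,Z_i)_{i\le n}$, such that for each $p\in\mathcal P$,
$$\hat\epsilon_n\to0\ \text{in probability}\qquad\text{and}\qquad P\big(\|\hat p_n-p\|_1\le\hat\epsilon_n\big)\to1.$$

Call $\mathcal P$ *decomposable* if it is a countable union of subsets, each weakly closed relative to $\mathcal P$, within each of which weak convergence implies $L^1$ convergence. This is piecewise continuity of the identity map, in the sense of Jayne and Rogers (1982).

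**Lemma 1.** *$\mathcal P$ is certifiable if and only if it is decomposable.*

Any class covered by countably many $L^1$-compact sets is decomposable. This includes ILX's parametric model, the Hölder functions of unknown order and constant, and the functions of bounded variation. Smoothness is not necessary, however. A class on which $\int p^2$ is constant is decomposable, because weak convergence with equal $L^2$ norms implies $L^2$ convergence.

The following theorem is our main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with any $\mathcal P$ and any $w\in L^1[0,1]$.*

*(a) If $\mathcal P$ is certifiable, the UQE is consistently estimable on $\mathcal M(\mathcal P)$.*

*(b) If $\mathcal P$ is not certifiable, then for every estimator $\hat\theta_n$ and every $0\le\rho<V/(2f_Y)$,*
$$\sup_{P\in\mathcal M(\mathcal P)}\ \limsup_{n\to\infty}\ P\big(|\hat\theta_n-UQE|>\rho\big)\ge\tfrac12 .$$

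*(c) If $V<\infty$, one estimator satisfies $P(|\hat\theta_n-UQE|>\rho)\to0$ for every $\rho>V/(2f_Y)$ and every $P\in\mathcal M(\overline{\mathcal P})$.*

*(d) Suppose $\mathcal P$ is not certifiable, and let $C_n$ be confidence sets with $\liminf_nP(UQE\in C_n)\ge1-\alpha$ for each $P\in\mathcal M(\mathcal P)$. Then for every $\Lambda_0\in\mathcal L$ and every $t\in I(\Lambda_0)$,*
$$\sup_{P\in\mathcal M(\mathcal P):\,\Lambda=\Lambda_0}\ \limsup_{n\to\infty}\ P\big(-t/f_Y\in C_n\big)\ge1-\alpha .$$

In particular, the UQE is consistently estimable if and only if $\mathcal P$ is certifiable or $V=0$. No model for the propensity score gives a guaranteed limiting error strictly between $0$ and $V/(2f_Y)$. The supremum in (b) stands outside the limit, so the error recurs at arbitrarily large sample sizes under one fixed distribution. Part (d) says that no value in the worst-case interval can be reliably excluded across designs.

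**Remark 1.** The obstacle comes from combining the samples. A linked sample from the study population can be split into two samples with $p\equiv1$, so by (a) it permits consistent estimation for every $w$. With linked data, smoothness of $w$ and its vanishing at the boundary matter for root-$n$ estimation (Newey and Stoker, 1993). Here the related condition $V=0$ decides whether any consistent estimator exists.

**Remark 2.** The main sample reveals $T_k\Lambda$, and the auxiliary sample reveals the product $pk$. Suppose $p$ and $k$ oscillate together in $z$, faster than the data can resolve. The main sample then sees the local average of $k$, while the auxiliary sample sees its $p$-weighted average. The samples behave as if rank similarity were slightly violated, although it holds exactly. Inverting $T_k$ turns this small discrepancy into an error of fixed size. Baire's theorem then yields a single distribution at which the error recurs.

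### 3.3 Restrictions on the Outcome Equation

Theorem 2 allows rough first stages and arbitrarily weak instruments. We now show that the lower bound can arise without either, and we determine which restrictions on $\Lambda$ remove it.

Let $\mathcal D$ be the set of designs $(k,p)\in\mathcal K\times\overline{\mathcal P}$ in which $k$ and $p$ are continuous with values in $(c,1/c)$. One such design is $p\equiv1$ with $k=1+\sum_{i\ge1}4^{-i}\cos(\pi iF(x))\cos(\pi iz)$. Give $\mathcal D$ the metric
$$\|k-\tilde k\|_\infty+\|p-\tilde p\|_\infty+\min\Big\{1,\ \sup_{h\ne0}\Big|\log\frac{\|T_kh\|_2}{\|T_{\tilde k}h\|_2}\Big|\Big\}. \tag{3}$$
In a ball of radius $\delta<1$, the design is known to within $\delta$. The strength of the instrument in every direction $h$ is also known, to within a factor $e^\delta$.

**Theorem 3.** *Let Assumption 1 hold, and let the design range over any nonempty open set $\mathcal O\subset\mathcal D$.*

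*(a) Let $\Lambda$ range over any nonempty $\mathcal L_0\subset\mathcal L$, and let $\theta$ map $\mathcal L_0$ into a separable metric space. Then $\theta(\Lambda)$ is consistently estimable if and only if $\theta$ is weakly continuous on $\mathcal L_0$.*

*(b) If $\Lambda$ ranges over $\mathcal L$, the conclusions of Theorem 2(b) and 2(d) hold with this model in place of $\mathcal M(\mathcal P)$.*

Part (b) and Theorem 2(a) imply that the class of all continuous densities in $\overline{\mathcal P}$ is not certifiable. Part (a) has three consequences for these designs.

1. A *known* bound on $\|\Lambda'\|_\infty$, as in ILX's parametric model, makes $d$ weakly continuous for every $w$; see the proof of Lemma 4. Every UQE is then consistently estimable. If $V>0$, a finite but unknown bound is not enough.
2. On $\mathcal L$, the function $\Lambda$ cannot be consistently estimated in $L^1$ or at any point. Rapid oscillations and narrow bumps tend to zero weakly.
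3. There is no consistent test of $UQE=0$ if some $\Lambda\in\mathcal L_0$ with zero effect is a weak limit of members with nonzero effect. This holds even for parametric $\mathcal L_0$. By contrast, ILX's Remark 5 gives a root-$n$ test when the propensity score is parametric too.

## 4 Estimation

### 4.1 Estimation Procedure

We use two minimum distance estimators. The first requires no information about the error in $\hat p$. The second uses the bound $\hat\epsilon$ as a noise level, as in Morozov's (1966) discrepancy principle.

Let $\mathcal L_n=\{\lambda\in\mathcal L:\|\lambda'\|_\infty<n^{1/4}\}$ for $n\ge1$. Fix a sequence $\lambda_1,\lambda_2,\dots$ in $\mathcal L_0$ that is dense in $\mathcal L_0$ in the $C^1$ norm.

**Algorithm 1.**

1. Estimate $p$ from the first half of the data. For Step 3, use a histogram with $\lceil n^{1/3}\rceil$ equal bins. For Step 4, use the pair $(\hat p,\hat\epsilon)$ of Definition 2. Truncate $\hat p$ to $[c,1/c]$, which cannot increase its error.
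2. With $\mathbb E_n$ the average over the second half, compute
$$\hat J(\lambda)=\int_0^1\Big|\,2\,\mathbb E_n\Big[1(Z\le z)\Big\{R\,1(Y\le q_\tau)-\frac{(1-R)\lambda(X)}{\hat p(Z)}\Big\}\Big]\Big|\,dz.$$
3. Let $\check\Lambda$ be the first minimizer of $\hat J$ in $\{\lambda_1,\dots,\lambda_n\}\cap\mathcal L_n$.
4. Consider all $\lambda_i\in\mathcal L_n$ with $\hat J(\lambda_i)<\hat\epsilon/c+n^{-1/5}$. Let $\hat\Lambda$ be the first of these for which $\|\lambda_i'\|_\infty$ is within 1 of its infimum over them.

If a candidate set is empty, return $\lambda_1$.

### 4.2 Large Sample Results

**Lemma 4.** *Let Assumptions 1 and 2 hold with $\Lambda\in\mathcal L_0$.*

*(i) If $\theta$ is weakly continuous on $\mathcal L_0$, then $\theta(\check\Lambda)\to\theta(\Lambda)$ in probability.*

*(ii) If $\mathcal P$ is certifiable, then $d(\hat\Lambda)\to d(\Lambda)$ in probability for every $w\in L^1[0,1]$.*

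Take $\mathcal L_0=\mathcal L$. The estimator in Theorem 2(a) is $-d(\hat\Lambda)/f_Y$. The estimator in Theorem 2(c) is
$$\hat\theta_n=\frac1{f_Y}\Big\{\int\check\Lambda w'\,dx+\tfrac12\sigma([0,1])\Big\}. \tag{4}$$
It replaces $\Lambda$ by $1/2$ in the singular term of (2). By Theorem 2(b), no use of the data gives a better guarantee when $\mathcal P$ is not certifiable.

## 5 An Example with Smooth Primitives

Let $X$ be uniform on $[0,1]$, let $Y$ have the standard normal distribution $\Phi$, and set $\tau=1/2$. Consider the MQS toward the uniform distribution on $[1/2,1]$. Then $w(x)=(1-x)/2$ and $d(\Lambda)=\{1/2-\Lambda(0)\}/2$. The possible outcome probabilities are
$$\Lambda_0(x)=\tfrac12+\tfrac1{16}\cos\pi x,\qquad \Lambda_j(x)=\Lambda_0(x)-\tfrac18\cos\pi jx\quad(j\ge2).$$
The UQE equals $\sqrt{2\pi}/32$ under $\Lambda_0$ and $-\sqrt{2\pi}/32$ under each $\Lambda_j$. Given $X=x$, let $Y$ have the positive density
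$$\Phi'(y)\big[1+4\{\Lambda(x)-\tfrac12\}\{1-2\Phi(y)\}\big].$$

For $i\ge1$, fix a nonzero $C^\infty$ function $\xi_i$ with compact support in $(1/(i+1),1/i)$, with $\int\xi_i=0$ and $|\xi_i|\le1/(4i)$. Let $\mathcal E$ be the space of continuous functions on $[0,1]$ that are $C^\infty$ on $(0,1]$, vanish on $[1/2,1]$, and integrate to zero. The possible designs are
$$k_u(x,z)=1+\sum_{i\ge1}\xi_i(z)\cos\pi ix+u(z)\cos\pi x,\qquad p=1+v,$$
where $u,v\in\mathcal E$ and $\|u\|_\infty,\|v\|_\infty<1/4$.

If the instrument is recorded as $\Phi^{-1}(Z)$, it is standard normal in the study population. The first stage, the propensity score and the conditional density of $Y$ are then all infinitely differentiable.

**Theorem 5.** *Every distribution in this family satisfies Assumptions 1 and 2 with $\mathcal P=\overline{\mathcal P}$, so its UQE is point identified. For every rule that reports a sign for the UQE,*
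$$\sup_P\ \limsup_{n\to\infty}\ P(\text{the reported sign is wrong})\ge\tfrac12,$$
*where the supremum is over the family.*

Tossing a coin attains this bound.

## 6 Concluding Remarks

ILX's identification theorem cannot be strengthened to a consistency theorem under the same assumptions. In the model studied here, each of their parametric restrictions supplies something that restores consistency. The outcome model supplies a known bound on $\Lambda'$, and the propensity model supplies an observable bound on the reweighting error. If $\Lambda$ ranges over all of $\mathcal L$ and no such error bound exists, the singular term in (2) cannot be learned.

Because our models are submodels of ILX's, the impossibility of consistent estimation carries over to settings with controls or unknown marginals. We have proved the matching upper bounds only with known marginals and no controls. The exact limiting error in those larger models remains open.

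# Appendix

## A Auxiliary Lemmas

We write $\langle\cdot,\cdot\rangle$ and $\perp$ for the inner product and orthogonality in $L^2(F)$. Put
$$\zeta(y)=\frac{1(y\le q_\tau)}{\tau}-\frac{1(y>q_\tau)}{1-\tau}.$$
For $\Lambda\in\mathcal L$, $k\in\overline{\mathcal K}$ and $p\in\overline{\mathcal P}$, let $P_{\Lambda,k,p}$ be the distribution in which $Y$ given $X=x$ has density $1+\{\Lambda(x)-\tau\}\zeta(y)$ with respect to $F_Y$. It satisfies Assumption 1 and has outcome probability $\Lambda$.

Throughout, $\phi_n$ is any $[0,1]$-valued statistic of $n$ observations, and
$$\bar\phi(\Lambda,k,p)=\limsup_{n\to\infty}E_{\Lambda,k,p}\,\phi_n .$$
Randomized procedures are covered by averaging over the randomization.

**Lemma A.1.** *If $T_{k_m}\Lambda_m\rightharpoonup T_k\Lambda$ and $p_mk_m\rightharpoonup pk$, then $E_{\Lambda_m,k_m,p_m}\phi_n\to E_{\Lambda,k,p}\phi_n$ for each fixed $n$.*

*Proof of Lemma A.1:* Given $R=1$, an observation has density $1+\{T_k\Lambda(z)-\tau\}\zeta(y)$ with respect to $F_Y\otimes dz$. Given $R=0$, it has density $pk$ with respect to $F\otimes dz$. So the densities of one observation are uniformly bounded and converge weakly. Their $n$-fold products are uniformly bounded and converge when integrated against product functions. Product functions span a dense subspace of $L^1$, which gives the claim. ∎

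**Lemma A.2.** *Let $\Lambda_0\in\mathcal L$ and $t\in I(\Lambda_0)$.*

*(i) For each finite-dimensional $M\subset L^2(F)$, there is $\Lambda_1\in\mathcal L$ with $d(\Lambda_1)=t$ and $\Lambda_1-\Lambda_0\perp M$.*

*(ii) There are $\Lambda_j\in\mathcal L$ with $d(\Lambda_j)=t$ and $\Lambda_j\rightharpoonup\Lambda_0$.*

*(iii) For any $0\le\gamma<V$, the pair $(\Lambda_0,t)$ can be chosen so that $t-d(\Lambda_0)>\gamma$.*

*Proof of Lemma A.2:* (i) Enlarge $M$ to contain $1$ and $\Lambda_0$. Let $U$ be the convex set of $C^1$ functions $\lambda:[0,1]\to(0,1)$ with $\lambda-\Lambda_0\perp M$. Each member has mean $\tau$ and positive covariance with $\Lambda_0$, so $U\subset\mathcal L$. Since $d(U)$ is an interval, it suffices to approach both ends of $I(\Lambda_0)$.

Take a basis $(g_i)$ of $M$. Polynomials are dense in $L^2(F)$, so there are polynomials $\pi_i$ with $\langle\pi_i,g_j\rangle=1(i=j)$. Put $\Pi h=\sum_i\langle h,g_i\rangle\pi_i$. Then $h-\Pi h\perp M$ and $\|\Pi h\|_{C^1}\le C\|h\|_{L^2(F)}$.

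Suppose $V=\infty$. By the Riesz representation theorem, $d$ is unbounded on $C^1[0,1]$ with respect to the supremum norm. Choose $h_j\in C^1$ with $\|h_j\|_\infty\to0$ and $d(h_j)\to\infty$. The functions $\Lambda_0\pm(h_j-\Pi h_j)$ eventually lie in $U$, and their values of $d$ tend to $\pm\infty$.

Suppose $V<\infty$. Lebesgue measure, $\sigma^+$ and $\sigma^-$ are mutually singular. Hence some Borel function $\lambda^*:[0,1]\to[0,1]$ equals $\Lambda_0$, $1$ and $0$ almost everywhere under these three measures, respectively. Choose $C^1$ functions $\lambda_j^*:[0,1]\to[0,1]$ that converge to $\lambda^*$ almost everywhere under $dx+|\sigma|$. Then $h_j=\lambda_j^*-\Lambda_0\to0$ in $L^2(F)$, and $d(\lambda_j^*)\to\inf I(\Lambda_0)$ by (2). For fixed $s\in(0,1)$, the function
$$\Lambda_0+s(h_j-\Pi h_j)=(1-s)\Lambda_0+s\lambda_j^*-s\Pi h_j$$
eventually lies in $U$. Its value of $d$ tends to $(1-s)d(\Lambda_0)+s\inf I(\Lambda_0)$. Let $s\uparrow1$. Exchanging the values $1$ and $0$ in $\lambda^*$ gives the other endpoint.

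(ii) Apply (i) with $M$ the polynomials of degree at most $j$. Polynomials are dense in $L^1(F)$ and $f>0$, so the resulting bounded sequence converges weakly to $\Lambda_0$.

(iii) This is immediate if $V=\infty$. Otherwise take any $\Lambda\in\mathcal L$ and points $t_0,t\in I(\Lambda)$ with $t-t_0>\gamma$. By (ii), there are $\Lambda_j\rightharpoonup\Lambda$ with $d(\Lambda_j)=t_0$. The endpoints of $I(\Lambda_j)$ converge to those of $I(\Lambda)$, so $t\in I(\Lambda_j)$ for large $j$. Use such a $\Lambda_j$ as $\Lambda_0$. ∎

Give $\overline{\mathcal K}$ the $L^1(F\otimes dz)$ metric, which makes it a complete separable metric space. Call $k\in\overline{\mathcal K}$ *simple* if it is constant on the cells of a finite rectangular grid and has values in $(c,1/c)$. Simple kernels are dense: average any kernel over a fine grid, then mix it slightly with the constant $1$.

**Lemma A.3.** *(i) Let $k$ be simple and let $S\subset[0,1]$ have positive measure. Let $N$ be a finite-dimensional space of bounded functions that contains the constants and on which $T_k$ is injective. Then there is a bounded $e(x,z)$, vanishing for $z\notin S$, such that $T_e=0$ on $N$ and $k+se\in\mathcal K$ for all small $s>0$.*

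*(ii) $\mathcal K$ is a dense $G_\delta$ subset of $\overline{\mathcal K}$.*

*Proof of Lemma A.3:* (i) Project the monomials onto $N^\perp$ and rescale. This gives functions $\varphi_i$ with $|\varphi_i|\le1$ whose span is dense in $N^\perp$. Split $S$ into infinitely many disjoint sets $S_i$ of positive measure. The range of $T_k$ is finite-dimensional, so there are nonzero functions $u_i$ that vanish off $S_i$, satisfy $|u_i|\le1$, and are orthogonal to that range in $L^2[0,1]$. Put
$$e(x,z)=\sum_i\varphi_i(x)u_i(z).$$
Then $|e|\le1$, and the null space of $T_e$ is exactly $N$. Both $N$ and the range of $T_k$ contain the constants, so $\int e\,F(dx)=\int e\,dz=0$. Hence $k+se\in\overline{\mathcal K}$ for small $s$.

The ranges of $T_k$ and $T_e$ are orthogonal. So $T_{k+se}h=0$ implies both $T_kh=0$ and $h\in N$, and therefore $h=0$.

(ii) Density follows from (i), with $N$ the constants. The complement of $\mathcal K$ is the union, over $i\ge0$ and $l\ge1$, of the sets
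$$\{k:\ T_kh=0\text{ for some }h\text{ with }\|h\|_{L^2(F)}\le1\text{ and }\langle h,x^i\rangle\ge1/l\}.$$
Each is closed. Indeed, convergence in $\overline{\mathcal K}$ implies convergence of $T_k$ in operator norm, and the unit ball of $L^2(F)$ is compact in the Hilbert space weak topology. ∎

The next lemma is the main step.

**Lemma A.4.** *Suppose $\mathcal P$ is not decomposable. For every $(\phi_n)$, every $\Lambda_0\in\mathcal L$ and every $t\in I(\Lambda_0)$,*
$$\sup_{(k,p)\in\mathcal K\times\mathcal P}\bar\phi(\Lambda_0,k,p)\ \ge\ \inf_{\substack{\Lambda\in\mathcal L:\ d(\Lambda)=t\\ (k,p)\in\mathcal K\times\mathcal P}}\bar\phi(\Lambda,k,p). \tag{5}$$

*Proof of Lemma A.4:* Let $\beta$ exceed the left side of (5). We construct a distribution admissible on the right side for which $\bar\phi\le\beta$.

*Step 1: a countable cover of $\mathcal P$.* Let $B$ run through a countable base of nonempty open subsets of $\overline{\mathcal K}$, and let $n_0$ run through the positive integers. Define
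$$\mathcal P_{B,n_0}=\{p\in\mathcal P:\ E_{\Lambda_0,k,p}\phi_n\le\beta\text{ for all }k\in B\text{ and }n\ge n_0\}.$$
By Lemma A.1, these sets are weakly closed relative to $\mathcal P$.

They also cover $\mathcal P$. For fixed $p$, the sets $\{k\in\overline{\mathcal K}:E_{\Lambda_0,k,p}\phi_n\le\beta\text{ for all }n\ge n_0\}$ are closed by Lemma A.1, and their union over $n_0$ contains $\mathcal K$. By Lemma A.3(ii) and Baire's theorem, one of them has nonempty interior.

*Step 2: an oscillating sequence.* Since $\mathcal P$ is not decomposable, some $\mathcal P_{B,n_0}$ contains $p_m$ and $p$ such that $p_m\rightharpoonup p$ but $\|p_m-p\|_1\not\to0$. Put $v_m=p_m-p$. Along a subsequence, $v_m^2\rightharpoonup\omega$ with $\int\omega>0$. Thus
$$v_m\rightharpoonup0,\qquad p_mv_m=pv_m+v_m^2\rightharpoonup\omega. \tag{6}$$
Choose $\kappa>0$ so that $S=\{\omega\ge\kappa\}$ has positive measure.

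*Step 3: an alternative that is identified through $S$.* The set of $k$ for which $T_k\Lambda_0$ is nonconstant is open and contains the dense set $\mathcal K$. Its intersection with $B$ therefore contains a simple kernel $k$.

Apply Lemma A.2(i) with $M$ the span of the functions $k(\cdot,z)$. This gives $\Lambda_1\in\mathcal L$ with $d(\Lambda_1)=t$ and $T_k\Lambda_1=T_k\Lambda_0$. Since $T_k\Lambda_1$ is nonconstant, $T_k$ is injective on $N=\operatorname{span}\{1,\Lambda_1\}$. Let $e$ be given by Lemma A.3(i). For small $s>0$,
$$k+se\in\mathcal K,\qquad T_{k+se}\Lambda_1=T_k\Lambda_0. \tag{7}$$

*Step 4: imitating the alternative.* Define
$$e_m(x,z)=1(z\in S)\,\frac{v_m(z)p(z)}{\omega(z)}\,e(x,z),\qquad \bar e_m(x)=\int e_m(x,z)\,dz,$$
and set $k_m=k+s(e_m-\bar e_m)$. The functions $e_m-\bar e_m$ are bounded uniformly in $m$, and they integrate to zero against both $F(dx)$ and $dz$. We can therefore fix one $s>0$ such that (7) holds and $k_m\in B$ for all $m$.

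By (6), $e_m\rightharpoonup0$ and $p_me_m\rightharpoonup pe$. Also $\bar e_m\to0$ pointwise and boundedly. Together with (7), this gives
$$T_{k_m}\Lambda_0\rightharpoonup T_{k+se}\Lambda_1,\qquad p_mk_m\rightharpoonup p(k+se).$$
Since $p_m\in\mathcal P_{B,n_0}$ and $k_m\in B$, Lemma A.1 shows that for every $n\ge n_0$,
$$E_{\Lambda_1,k+se,p}\,\phi_n=\lim_{m\to\infty}E_{\Lambda_0,k_m,p_m}\,\phi_n\le\beta .$$
The triple $(\Lambda_1,k+se,p)$ does not depend on $n$, and it is admissible on the right side of (5). ∎

**Lemma A.5.** *Let $\mathcal O\subset\mathcal D$ be nonempty and open, and let $\Lambda_j\rightharpoonup\Lambda_0$ in $\mathcal L$. For every $(\phi_n)$,*
$$\sup_{(k,p)\in\mathcal O}\bar\phi(\Lambda_0,k,p)\ \ge\ \inf_{j\ge1,\ (k,p)\in\mathcal O}\bar\phi(\Lambda_j,k,p). \tag{8}$$

*Proof of Lemma A.5:* If values in the closed interval $[c,1/c]$ are allowed, the metric (3) is complete. A Cauchy sequence converges uniformly, so $T_{k_m}h$ converges for each $h$. The bounds on the norm ratios then pass to the limit, which gives both injectivity and convergence in (3). The set $\mathcal O$ is open in this complete space, so Baire's theorem applies to it.

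Let $\beta$ exceed the left side of (8). By Lemma A.1 and Baire's theorem, there are a nonempty open $U\subset\mathcal O$ and an $n_0$ such that
$$E_{\Lambda_0,k,p}\phi_n\le\beta\quad\text{for all }(k,p)\in U\text{ and }n\ge n_0. \tag{9}$$
Fix $(k,p)\in U$. Put $b=T_k\Lambda_0-\tau$, which has mean zero and is nonzero by completeness. Put $\psi(x)=\int b(z)k(x,z)\,dz$, so that $\int\psi\,dF=0$. Writing $\psi u$ for the kernel $\psi(x)u(z)$, we have
$$T_{k+\psi u}h=T_kh+u\int b\,T_kh\,dz. \tag{10}$$
The ratio $\|T_{k+\psi u}h\|_2/\|T_kh\|_2$ therefore differs from one by at most $\|u\|_2\|b\|_2$. Hence there is $\eta\in(0,1)$ such that $(k+\psi u,p+v)\in U$ whenever $u$ and $v$ are continuous, have mean zero, and are bounded by $3\eta$.

For large $j$, define
$$a_j=\frac{T_k(\Lambda_0-\Lambda_j)}{\int b\,T_k\Lambda_j\,dz}.$$
The denominator tends to $\int b^2>0$. The numerators have mean zero, are equicontinuous, and tend to zero pointwise, hence uniformly. Fix $j$ with $\|a_j\|_\infty\le c\eta^2$. Then $(k+\psi a_j,p)\in U$, and (10) gives $T_{k+\psi a_j}\Lambda_j=T_k\Lambda_0$.

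Now set
$$v_m=\eta\cos2\pi mz,\qquad u_m=2\eta^{-1}pa_j\cos2\pi mz-\gamma_m,$$
where the constant $\gamma_m$ makes $\int u_m=0$. By the Riemann–Lebesgue lemma, $\gamma_m\to0$, $u_m\rightharpoonup0$, $v_m\rightharpoonup0$ and $u_mv_m\rightharpoonup pa_j$. So $(k+\psi u_m,p+v_m)\in U$ for large $m$, and
$$T_{k+\psi u_m}\Lambda_0\rightharpoonup T_{k+\psi a_j}\Lambda_j,\qquad (p+v_m)(k+\psi u_m)\rightharpoonup p(k+\psi a_j).$$
By (9) and Lemma A.1, $\bar\phi(\Lambda_j,k+\psi a_j,p)\le\beta$. ∎

## B Proofs of Lemmas and Theorems in Sections 3–5

*Proof of Lemma 4:* Put
$$J(\lambda)=\int_0^1\Big|\int_0^zT_k(\Lambda-\lambda)(s)\,ds\Big|\,dz.$$
This functional is weakly continuous on $\{0\le\lambda\le1\}$, and by completeness it vanishes only at $\Lambda$. By weak compactness, $J(\lambda)\to0$ implies $\lambda\rightharpoonup\Lambda$ on this set.

Condition on the first half of the data. The expression inside the absolute value in $\hat J$ has mean $\int_0^z\{T_k\Lambda-(p/\hat p)T_k\lambda\}$. This differs from the corresponding expression in $J$ by at most $\|\hat p-p\|_1/c$.

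To bound the sampling error, write $\lambda(X)=\lambda(0)+\int_0^1\lambda'(x)1(X>x)\,dx$. Uniformly over $\mathcal L_n$, the integrated sampling error is at most
$$\int|W_0(z)|\,dz+\int|W_1(z)|\,dz+n^{1/4}\iint|W_2(x,z)|\,dx\,dz.$$
Here each $W_i$ is a centered average of i.i.d. variables that are bounded by $2/c$ and do not depend on $\lambda$. Thus $E|W_i|=O(n^{-1/2})$ uniformly in the arguments, and
$$\sup_{\lambda\in\mathcal L_n}|\hat J(\lambda)-J(\lambda)|\le\|\hat p-p\|_1/c+O_P(n^{-1/4}). \tag{11}$$

(i) A histogram is $L^1$-consistent for every density when its bin width tends to zero and the width times the sample size diverges (Devroye and Györfi, 1985, Chapter 3). So the right side of (11) is $o_P(1)$. For each fixed $i$, it follows that $J(\check\Lambda)\le J(\lambda_i)+o_P(1)$. Since $\inf_iJ(\lambda_i)=0$, we get $J(\check\Lambda)\to0$ in probability, which proves (i).

(ii) By (11), with probability tending to one, $\Lambda\in\mathcal L_n$ and $\hat J(\Lambda)<\hat\epsilon/c+n^{-1/5}$. Both conditions are open in the $C^1$ norm, so every $\lambda_i$ close enough to $\Lambda$ is then a candidate in Step 4. On this event, $\|\hat\Lambda'\|_\infty\le\|\Lambda'\|_\infty+1$. Also $J(\hat\Lambda)\le2\hat\epsilon/c+o_P(1)$, which tends to zero in probability.

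It remains to show that $d$ is weakly continuous on any set with uniformly bounded derivatives. If $\lambda\rightharpoonup\Lambda$ within such a set, integration by parts gives $\int(\lambda'-\Lambda')\varphi\to0$ for every $\varphi\in C_c^\infty(0,1)$. These functions are dense in $L^1$, so the derivative bound extends the convergence to $\varphi=w$. ∎

*Proof of Lemma 1:* Let $\mathcal P=\bigcup_i\mathcal P_i$ be a decomposition. On $\overline{\mathcal P}$, weak convergence is equivalent to uniform convergence of distribution functions. Let $A_n$ be the set of densities in $\overline{\mathcal P}$ whose distribution function is at uniform distance less than $n^{-1/4}$ from the empirical distribution function of $Z$ in the auxiliary sample.

Let $\hat\imath$ be the least $i$ for which $\mathcal P_i\cap A_n$ is nonempty. Let $\hat p_n$ be a member of this intersection and $\hat\epsilon_n$ its $L^1$ diameter. If there is no such $i$, use fixed default values. The set $A_n$ is open in $L^1$, so these choices can be made measurably from fixed countable dense subsets of the $\mathcal P_i$.

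Let $i^*$ be the least index with $p\in\mathcal P_{i^*}$. The finitely many earlier sets are relatively closed and omit $p$, so they miss a weak neighborhood of $p$. With probability tending to one, $A_n$ contains $p$ and lies within any given weak neighborhood of it. Hence $\hat\imath=i^*$ and $\|\hat p_n-p\|_1\le\hat\epsilon_n$ with probability tending to one. Weak convergence implies $L^1$ convergence within $\mathcal P_{i^*}$, so $\hat\epsilon_n\to0$ in probability.

Conversely, suppose $\mathcal P$ is certifiable but not decomposable. Take $w=1$ on $[0,1]$, so that $V=2$. Choose $\Lambda_0\in\mathcal L$ and $t\in I(\Lambda_0)$ with $t\ne d(\Lambda_0)$. Let $\phi_n$ indicate that $d(\hat\Lambda)$ is closer to $t$ than to $d(\Lambda_0)$. By Lemma 4(ii), the left side of (5) is $0$ and the right side is $1$. This contradicts Lemma A.4. ∎

*Proof of Theorem 2:* Part (a) is Lemma 4(ii).

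For (c), the map $\lambda\mapsto\int\lambda w'$ is weakly continuous. By Lemma 4(i) and (2), the error of (4) converges in probability to $f_Y^{-1}\int(\tfrac12-\Lambda)\,d\sigma$. This is at most $V/(2f_Y)$ in absolute value.

For (b) and (d), Lemma 1 shows that $\mathcal P$ is not decomposable, so (5) holds. Taking $\phi_n=1(-t/f_Y\in C_n)$ makes the right side of (5) at least $1-\alpha$, which proves (d).

For (b), use Lemma A.2(iii) to choose $\Lambda_0$ and $t\in I(\Lambda_0)$ with $t-d(\Lambda_0)>2\rho f_Y$. Put
$$\phi_n=1\big(|\hat\theta_n+d(\Lambda_0)/f_Y|>\rho\big),$$
and let $s^*$ be the supremum in (b). The left side of (5) is at most $s^*$. When $d(\Lambda)=t$, any estimate within $\rho$ of the UQE has $\phi_n=1$, so the right side is at least $1-s^*$. Hence $s^*\ge1/2$. ∎

*Proof of Theorem 3:* (a) Sufficiency is Lemma 4(i). For necessity, suppose $\Lambda_j\rightharpoonup\Lambda_0$ in $\mathcal L_0$ while every $\theta(\Lambda_j)$ is at distance at least $2\gamma>0$ from $\theta(\Lambda_0)$. Given a consistent estimator, let $\phi_n$ indicate that it is farther than $\gamma$ from $\theta(\Lambda_0)$. The left side of (8) is then $0$ and the right side is $1$, a contradiction.

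(b) Apply Lemma A.5 to the sequence in Lemma A.2(ii). This gives (5) with $\mathcal O$ in place of $\mathcal K\times\mathcal P$. The proofs of Theorem 2(b) and 2(d) then apply unchanged. ∎

*Proof of Theorem 5:* Both $k_u$ and $p$ take values in $(1/2,3/2)$ and have the required integrals. To check completeness, suppose $T_{k_u}h=0$. On $(1/2,1)$ this equation reads $\langle h,1\rangle+\xi_1(z)\langle h,\cos\pi x\rangle=0$, so both inner products vanish. The support of $\xi_i$ then gives $\langle h,\cos\pi ix\rangle=0$ for each $i\ge2$. Hence $h=0$.

The distributions in the family have the form $P_{\Lambda,k,p}$ with $\zeta$ replaced by $4(1-2\Phi)$. Lemma A.1 uses only boundedness of $\zeta$, so it still applies.

Give $\mathcal E$ the topology of uniform convergence on $[0,1]$, together with uniform convergence of every derivative on every $[a,1]$ with $a>0$. It is a Fréchet space, and the admissible pairs $(u,v)$ form an open subset of $\mathcal E^2$.

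Let $\phi_n$ be the conditional probability, given the data, that the rule reports a negative sign. Let $\beta$ exceed the supremum in the theorem. By Baire's theorem, there are a nonempty open set $U$ of admissible pairs and an $n_0$ such that $E_{\Lambda_0,k_u,1+v}\phi_n\le\beta$ on $U$ for all $n\ge n_0$.

Fix $(u,v)\in U$ and put $p=1+v$. By the definition of the topology, there is $\eta\in(0,1/2)$ such that $(u+\tilde u,v+\tilde v)\in U$ whenever $\tilde u,\tilde v\in\mathcal E$ vanish on $[\eta,1]$ and are bounded by $3\eta$. Choose $j>\eta^{-2}$ and put $a=2\xi_j$. Then $a$ is supported in $(0,\eta)$ and $|a|\le\eta^2/2$, so $(u+a,v)\in U$. Direct calculation gives
$$T_{k_{u+a}}\Lambda_j=\frac12+\frac{\xi_1+u+2\xi_j}{32}-\frac{\xi_j}{16}=T_{k_u}\Lambda_0 .$$

Take $\chi\in C_c^\infty(0,\eta)$ with $0\le\chi\le1$ and $\chi=1$ on the support of $a$. Set
$$u_m=2\eta^{-1}pa\cos2\pi mz-\gamma_m\chi,\qquad v_m=\eta\chi\cos2\pi mz-\tilde\gamma_m\chi,$$
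where the constants $\gamma_m,\tilde\gamma_m\to0$ make both integrals zero. For large $m$, $(u+u_m,v+v_m)\in U$. Also $u_m\rightharpoonup0$, $v_m\rightharpoonup0$ and $u_mv_m\rightharpoonup pa$. Hence
$$T_{k_{u+u_m}}\Lambda_0\rightharpoonup T_{k_{u+a}}\Lambda_j,\qquad (p+v_m)k_{u+u_m}\rightharpoonup p\,k_{u+a}.$$
By Lemma A.1, $E_{\Lambda_j,k_{u+a},p}\phi_n\le\beta$ for all $n\ge n_0$. The UQE is negative under this distribution, so the reported sign is wrong with probability at least $1-\beta$ for all such $n$. By the choice of $\beta$, this forces $1-\beta<\beta$. Every number above the supremum therefore exceeds $1/2$, which proves the theorem. ∎

## References

Bakushinskii, A. B. (1984), "Remarks on Choosing a Regularization Parameter Using the Quasi-Optimality and Ratio Criterion," *USSR Computational Mathematics and Mathematical Physics*, 24, 181–182.

Boeken, P., Skapinakis, E., Genin, K., and Mooij, J. M. (2026), "Topological Criteria for Hypothesis Testing with Finite-Precision Measurements," arXiv:2601.13946.

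Breunig, C., and Johannes, J. (2016), "Adaptive Estimation of Functionals in Nonparametric Instrumental Regression," *Econometric Theory*, 32, 612–654.

Canay, I. A., Santos, A., and Shaikh, A. M. (2013), "On the Testability of Identification in Some Nonparametric Models with Endogeneity," *Econometrica*, 81, 2535–2559.

Chen, X., and Pouzo, D. (2012), "Estimation of Nonparametric Conditional Moment Models with Possibly Nonsmooth Generalized Residuals," *Econometrica*, 80, 277–321.

Deaner, B. (2019), "Nonparametric Instrumental Variables Estimation Under Misspecification," arXiv:1901.01241.

Dembo, A., and Peres, Y. (1994), "A Topological Criterion for Hypothesis Testing," *Annals of Statistics*, 22, 106–117.

Devroye, L., and Györfi, L. (1985), *Nonparametric Density Estimation: The L1 View*, Wiley.

Firpo, S., Fortin, N. M., and Lemieux, T. (2009), "Unconditional Quantile Regressions," *Econometrica*, 77, 953–973.

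Graham, E., and Rotnitzky, A. (2026), "On Local Inference for Functionals of Ill-Posed Inverse Problems," arXiv:2610.19350.

Harrach, B., Jahn, T., and Potthast, R. (2020), "Beyond the Bakushinkii Veto: Regularising Linear Inverse Problems Without Knowing the Noise Distribution," *Numerische Mathematik*, 145, 581–603.

Inoue, A., Li, T., and Xu, Q. (2021), "Two Sample Unconditional Quantile Effect," arXiv:2105.09445.

Jayne, J. E., and Rogers, C. A. (1982), "First Level Borel Functions and Isomorphisms," *Journal de Mathématiques Pures et Appliquées*, 61, 177–205.

Le Cam, L., and Schwartz, L. (1960), "A Necessary and Sufficient Condition for the Existence of Consistent Estimates," *Annals of Mathematical Statistics*, 31, 140–150.

Morozov, V. A. (1966), "On the Solution of Functional Equations by the Method of Regularization," *Soviet Mathematics Doklady*, 7, 414–417.

Newey, W. K., and Powell, J. L. (2003), "Instrumental Variable Estimation of Nonparametric Models," *Econometrica*, 71, 1565–1578.

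Newey, W. K., and Stoker, T. M. (1993), "Efficiency of Weighted Average Derivative Estimators and Index Models," *Econometrica*, 61, 1199–1223.

Robins, J. M., and Ritov, Y. (1997), "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285–319.

Rothe, C. (2012), "Partial Distributional Policy Effects," *Econometrica*, 80, 2269–2301.

Severini, T. A., and Tripathi, G. (2012), "Efficiency Bounds for Estimating Linear Functionals of Nonparametric Regression Models with Endogenous Regressors," *Journal of Econometrics*, 170, 491–498.

Smucler, E., Robins, J. M., and Rotnitzky, A. (2025), "On the Asymptotic Validity of Confidence Sets for Linear Functionals of Solutions to Integral Equations," arXiv:2502.16673.
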